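# Optimal Data-Dependent Complexity of First-Order Methods for Separating Randomly Embedded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order method for binary classification can be stopped once it holds a separating hyperplane. It is therefore natural to ask which geometric property of the data determines when this can happen. We answer this question for an arbitrary configuration of convex sets observed through a Gaussian embedding in $\mathbb R^d$. Separation is then a random conic feasibility problem, which becomes feasible when $d$ passes the statistical dimension of a cone. Let $\varepsilon$ be the relative distance to this threshold. For every closed convex cone we define a number $H$ from the noise sensitivity of its projection map. We prove that $\mathcal O(H)$ iterations reach accuracy $\varepsilon$ and that, under a mild nondegeneracy condition, every adaptive randomized first-order method needs $\Omega(H)$. When the cone has enough interior, an exact separator is found in $\mathcal O(H)+\log^* d$ iterations. For the ellipsoid separation problem and for semidefinite feasibility, $H\asymp\log(1/\varepsilon)$. For points and polytopes, $H\asymp\varepsilon^{-1/3}$, and for linear equations, $H=1/\varepsilon$. Thus, near the threshold, random ellipsoids are exponentially easier to separate than random polytopes.

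## 1 Introduction

Large binary classification problems are usually solved by first-order methods, whose cost is measured in products with the data matrix. The aim of such a computation is a classifier, and one may be available long before the optimization problem has been solved accurately. Hough and Vavasis [12] therefore proposed bounding the number of iterations needed to classify in terms of the geometry of the data. For the ellipsoid separation problem (ESP) they showed that FISTA produces a separating hyperplane in $\mathcal O(\delta^{-2})$ iterations, where $\delta$ is the distance to inseparability. They later obtained $\mathcal O(\delta^{-1})$ by averaging [13]. In the MNIST experiments of [12], a separator appeared after only 1 to 34 iterations. Upper bounds in terms of $\delta$ leave open which feature of a given data set actually governs the cost.

We identify this feature for data observed through a Gaussian embedding. The underlying configuration is arbitrary and is encoded by a closed convex cone. The model includes Gaussian mixtures, correlated samples, and ellipsoids with random centers and axes. Whether the data are separable is decided by the statistical dimension, which is the mean square of one projected Gaussian vector. We show that the *time* needed to separate them is decided by the correlation between *two* projected Gaussian vectors. Theorem 2.1 gives matching upper and lower bounds cone by cone, without any product structure, symmetry or smoothness. Theorem 3.1 evaluates these bounds for the ESP and shows that curvature changes the complexity from polynomial to logarithmic.

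The separability threshold for random points is due to Cover [8] and Gardner [10]. Gordon [11] and Amelunxen et al. [1] treated general cones. Bandeira, Mixon, and Recht [2] studied randomly projected ellipsoids, and Chung, Lee, and Sompolinsky [7] computed thresholds for randomly oriented convex bodies. These works do not count iterations. In the worst case, separating points requires $\tilde\Theta(\delta^{-2/3})$ products by Karmarkar, O'Carroll, and Sidford [14] and Kornowski and Shamir [16]; see [24] for randomized lower bounds for the associated games. In the model of Section 3 the normalized margin is $\mathcal O(d^{-1/2})$, so these bounds and those of [12, 13] grow polynomially with $d$. Average-case iteration counts are known for least squares [21]. Lower bounds on Gaussian data have been proved for estimation problems [6, 19] and for eigenvector computation [23].

Several of our tools come from earlier work. We use the Gaussian conditioning technique of Bolthausen [5] and Bayati and Montanari [3], which was extended to nonseparable maps in [4]. Steering an iteration along a Brownian martingale is the idea behind the incremental message passing of Montanari [18], applied to perceptron problems in [9, 20]. Those papers ask what is reachable with arbitrarily many small steps, whereas we determine how many steps are needed. The final correction stage borrows a projection step from Rothvoss [22].

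The paper has two main sections. Section 2 treats general cones. Sections 2.1 and 2.2 give the model and the main theorem, Section 2.3 describes what a product reveals, and Sections 2.4 and 2.5 prove the two bounds. Section 2.6 turns an approximate solution into an exact separator. Section 3 applies the theory to ellipsoids and compares them with other shapes and cones. Supporting proofs are in the appendix.

Our results concern oracle complexity. Only products with the data matrix are counted, and the optimal method uses Gaussian averages of projections onto the cone, which it is assumed to know. We report no numerical experiments.

## 2 Conic feasibility

### 2.1 Modeling randomly embedded data

Let the two classes be disjoint compact sets $X_+,X_-\subset\mathbb R^N$. We observe their images under $x\mapsto A^Tx$, where $A\in\mathbb R^{N\times d}$ has independent standard normal entries. A vector $w\in\mathbb R^d$ is the normal of a hyperplane strictly separating the images, pointing toward the first class, exactly when

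$$Aw\in\operatorname{int}K,\tag{1}$$

where $K=\{x: x^T(x_+-x_-)\ge0\ \text{for all } x_\pm\in X_\pm\}$. For the rest of this section, $K\subseteq\mathbb R^N$ is any closed convex cone.

Let $\Pi$ be the projection onto the polar cone $K^\circ$. It is positively homogeneous and $1$-Lipschitz. Moreau's decomposition gives

$$z-\Pi(z)\in K,\qquad \langle z,\Pi(z)\rangle=\|\Pi(z)\|^2=\operatorname{dist}(z,K)^2.$$

For a standard Gaussian vector $Z\in\mathbb R^N$, put

$$\Delta:=\mathbb E\|\Pi(Z)\|^2,\qquad \varepsilon:=1-\Delta/d.$$

The number $\Delta$ is the statistical dimension of $K^\circ$. Nonzero solutions of $Aw\in K$ appear as $d$ passes $\Delta$ [1, 11]. We call a unit vector $w$ an *$\eta$-solution* if $\operatorname{dist}(Aw,K)\le\eta\sqrt d$.

A *first-order method* is a randomized algorithm that knows $K$ and $d$. In each iteration it computes one product $A^Tp$ followed by one product $Aw$. The vectors $p,w$ and the output may depend arbitrarily on everything seen so far.

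We fix a sufficiently small absolute constant $c_0>0$ and assume

$$d^{-c_0}\le\varepsilon\le 1/2,\qquad \log N\le d^{c_0}.\tag{2}$$

"With high probability" means with probability tending to one as $d\to\infty$, uniformly over the cones considered. We write $\mathcal O^*(x)$ for a quantity whose norm is at most $d^{Cc_0}x$ with high probability, simultaneously over all indices involved, where $C$ is absolute. The notation $\asymp$ means equality up to constant factors.

### 2.2 A data-dependent measure of complexity

Let $Z,Z_t$ be standard Gaussian vectors with cross-covariance $tI$. Define

$$S(t):=\mathbb E\langle\Pi(Z),\Pi(Z_t)\rangle,\qquad 
\gamma(u):=1-\frac{S(1)-S(1-u)}{ud}=1-\frac{\mathbb E\|\Pi(Z)-\Pi(Z_{1-u})\|^2}{2ud}$$

for $0<u\le1$, and set $\gamma(u):=\gamma(1)$ for $u>1$. We call $\gamma$ the *contraction profile*. Let $J$ denote the Jacobian of $\Pi$, which exists almost everywhere.

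**Lemma 2.1.** *The profile is nondecreasing and concave, and $\varepsilon\le\gamma\le1-d/(4N)$. In particular, $\gamma(Lu)\le L\gamma(u)$ for $L\ge1$. For $0<u\le1$,*

$$S(1-u)\le\Delta(1-u)+du\gamma(u),\qquad S'(1-u)\le d(1-\gamma(u)).\tag{3}$$

*Moreover,*

$$\gamma(u)=\varepsilon+\frac1{ud}\int_0^u\Big(\mathbb E\operatorname{tr}(J-J^2)+\tfrac12\mathbb E\|J(Z)-J(Z_{1-v})\|_F^2\Big)dv,\tag{4}$$

*and the integrand equals $\Delta-S'(1-v)\le\Delta$.*

*Proof.* See Section A.1 of the appendix. □

There is a unique $u_*\in[\varepsilon,1]$ with $u_*\gamma(u_*)=\varepsilon$. Define

$$H:=\frac1{\gamma(1)}+\int_{u_*}^1\frac{du}{u\gamma(u)}.\tag{5}$$

We have $H\le2/\varepsilon$, and concavity gives $u_*^2\gamma(1)\le\varepsilon$. Doubling $u$ changes $\gamma(u)$ by at most a factor of two. Hence $H$ is comparable to the sum of $1/\gamma(u)$ over dyadic $u\in[u_*,1]$. It changes only by a constant factor when $u_*$ or $\gamma$ does.

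**Theorem 2.1.** *Let $K$ be a closed convex cone satisfying (2).*

*(i) For $d^{-3c_0}\le\eta\le\varepsilon$, some first-order method finds an $\eta$-solution with high probability in at most*

$$C\Big(H+\frac{\log(\varepsilon/\eta)}{\gamma(1)}\Big)\tag{6}$$

*iterations, where $C$ is absolute.*

*(ii) Suppose $\gamma(1)\le1-\vartheta$ with $\vartheta>0$. Every first-order method that uses fewer than $cH-1$ iterations fails with high probability to find an $\varepsilon$-solution. Here $c>0$ depends only on $\vartheta$.*

The complexity of finding an $\varepsilon$-solution is therefore $\Theta(H)$. The hypothesis in (ii) says that $\Pi(Z)$ has total variance at least $\vartheta d$. By Lemma 2.1, it holds for every cone when $N=\mathcal O(d)$.

### 2.3 First-order methods on Gaussian data

We maintain subspaces $P\subseteq\mathbb R^N$ and $W\subseteq\mathbb R^d$, initially zero. The map $A^T$ is known on $P$, the map $A$ is known on $W$, and $A^TP\subseteq W$. Each of the following moves costs one iteration.

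- In a *Lanczos move*, choose a unit vector $p\perp P$ and compute $A^Tp$. Write its component orthogonal to $W$ as $\beta e$, with $\beta\ge0$ and $\|e\|=1$, and compute $Ae$. Add $p$ to $P$ and $e$ to $W$.
- In a *free move*, choose a unit vector $e\perp W$, compute $Ae$, and add $e$ to $W$.

**Lemma 2.2.** *After each move, the method can form a standard Gaussian vector $z\in\mathbb R^N$, independent of everything that preceded the product $Ae$, such that*

$$Ae=\beta p+\operatorname{proj}_{P^\perp}z\quad\text{(Lanczos move)},\qquad Ae=\operatorname{proj}_{P^\perp}z\quad\text{(free move)}.$$

*Here $P$ is the updated subspace. Given the past, $\beta^2$ is chi-squared with $d-k$ degrees of freedom, where $k$ is the number of earlier moves. Over $\mathcal O^*(1)$ moves, the two expressions equal $\sqrt d\,p+z+\mathcal O^*(1)$ and $z+\mathcal O^*(1)$, respectively.*

*Proof.* See Section A.2. □

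We will also use Gaussian concentration. If $f$ is an $L$-Lipschitz vector function of a standard Gaussian input, then

$$\Pr\Big(\big|\|f\|-(\mathbb E\|f\|^2)^{1/2}\big|>L(1+x)\Big)\le2e^{-x^2/2}.\tag{7}$$

For functions of Brownian motion, the Lipschitz constant refers to the Cameron–Martin norm. Suppose $f,g$ have Lipschitz constants $\mathcal O^*(1)$ and mean square norms $\mathcal O(d)$. Applying (7) to $f\pm g$ shows that $\langle f,g\rangle=\mathbb E\langle f,g\rangle+\mathcal O^*(\sqrt d)$.

### 2.4 From Brownian motion to a first-order method

Adding $ce$ to $w$ after a Lanczos move shifts $Aw$ by a chosen vector of length about $c\sqrt d$. It also adds fresh noise of variance $c^2$. We regard the accumulated noise as a standard Brownian motion $B$ in $\mathbb R^N$ on $[0,1]$. We seek a martingale $F_t$ that keeps $B_t+F_t$ in $K$ and has small increments. Define

$$\Gamma(u):=\begin{cases}\gamma(u),&u\ge u_*,\\ \gamma\big(u_*(u_*/u)^{1/4}\big),&u<u_*.\end{cases}$$

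As $u$ decreases below $u_*$, the function $\Gamma$ retraces the profile in reverse. This is what will make the upper bound match the lower bound without a logarithmic loss.

**Lemma 2.3.** *There is a $2$-Lipschitz function $F$ of $B$ whose martingale $F_t:=\mathbb E[F\mid B_s,\ s\le t]$ has the following properties, with $c>0$ absolute:*

*(a) $B_t+F_t\in K$ for all $t$;*

*(b) $\mathbb E\|F\|^2\le(1-\varepsilon/2)d$;*

*(c) $t\mapsto\mathbb E\|F_t\|^2$ is Lipschitz, with derivative at most $d(1-c\,\Gamma(1-t))$.*

*Proof.* Let $r:=\sqrt{u_*}/9$. For $j\ge0$ put

$$a_j:=31\cdot32^{-j-1},\qquad r_j:=16^{-j}r,\qquad t_j:=1-r_j^2/255.$$

Then $\sum a_j=1$ and $t_j-t_{j-1}=r_j^2$. Split $B_1=\sum_jY_j$, where

$$Y_0:=a_0B_{t_0},\qquad Y_j:=a_jB_{t_0}+B_{t_j}-B_{t_{j-1}}\quad(j\ge1).$$

With independent standard Gaussian vectors $\xi_j$, define

$$F:=-\sum_{j\ge0}\mathbb E[\Pi(Y_j+r_j\xi_j)\mid B].$$

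Let $\sigma_j^2$ be the variance of a coordinate of $Y_j+r_j\xi_j$. Then

$$a_j^2t_0+r_j^2\le\sigma_j^2\le a_j^2t_0+2r_j^2.$$

Hence $\sigma_j\ge a_j/2$ and $\sum\sigma_j\le2$, and the latter bounds the Lipschitz constant of $F$. Since $z-\Pi(z)\in K$ and $K$ is closed under sums and expectations, (a) holds.

For (b), write the cross-covariance of $Y_j$ and $Y_k$ as $\sigma_j\sigma_k\rho_{jk}I$. Homogeneity of $\Pi$ gives

$$\mathbb E\|F\|^2=\sum_{j,k}\sigma_j\sigma_kS(\rho_{jk}),\qquad \sum_{j,k}\sigma_j\sigma_k\rho_{jk}=1.$$

Put $v_j:=1-a_j^2t_0/\sigma_j^2\le2r_j^2/\sigma_j^2$. Then $\rho_{jk}\ge\sqrt{(1-v_j)(1-v_k)}$, so $1-\rho_{jk}\le\max(v_j,v_k)$. By (3),

$$\mathbb E\|F\|^2\le\Delta+4d\sum_j\sigma_jv_j\gamma(v_j).$$

We have $\sigma_jv_j\le4r_j^2/a_j\le5r^28^{-j}$. Also $v_j\le8r_j^2/a_j^2\le4^ju_*$, which gives $\gamma(v_j)\le4^j\gamma(u_*)$. The sum is therefore at most $10r^2\gamma(u_*)=10\varepsilon/81$, and (b) follows.

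For (c), let $\tau_j(t)$ be the fraction of the variance $\sigma_j^2$ revealed by time $t$. The martingale of the $j$th summand has mean square $\sigma_j^2S(\tau_j(t))$.

If $t\le t_0$, then $\tau_j(t)=a_j^2t/\sigma_j^2\le t/(t_0+r^2)\le t$. The increment of the $j$th martingale over $[t,t']\subseteq[0,t_0]$ thus has $L^2$ norm at most $a_j\sqrt{(t'-t)S'(t')}$. Summing over $j$ bounds the derivative in (c) by $S'(t)\le d(1-\gamma(1-t))$. In this range $1-t\ge r^2/255$, so $\gamma(1-t)\ge c\,\Gamma(1-t)$.

If $t\in[t_{j-1},t_j]$, only the $j$th martingale moves, and the derivative is $S'(\tau_j(t))$. Here

$$1-\tau_j(t)\ge r_j^2/\sigma_j^2\ge\tfrac13\min(1,4^jr^2).$$

Since $u=1-t\ge r_j^2/255$, we have $4^jr^2\ge c\,u_*(u_*/u)^{1/4}$. Applying (3) completes the proof. □

The next proposition implies Theorem 2.1(i) on taking $b=0$ and normalizing $w$. The shift $b$ is needed in Section 2.6.

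**Proposition 2.1.** *Suppose $d^{-3c_0}\le\eta\le\varepsilon\le1/2$, and fix $b$ with $\|b\|\le\varepsilon\sqrt d/4$. Within the number of iterations (6), a first-order method finds $w$ with $1/2\le\|w\|\le1$ such that, with high probability,*

$$\operatorname{dist}(Aw-b,K)\le\eta\sqrt d/2.$$

*Proof.* We first use part of the tolerance to damp the late increments of $F$. Let $\bar u:=(\eta/(16\gamma(1)))^2$. Define $\omega(u):=\min\{1,\gamma(1)(\bar u/u)^{1/4}\}$ for $u\le\bar u$, and $\omega(u):=0$ otherwise. Set

$$G_t:=b+F_0+\int_0^t(1-\omega(1-s))\,dF_s.$$

Since $\omega(1-s)$ is a distribution function in $s$, the vector $G_t-b$ is an average of the vectors $F_{\min(t,s)}$. Hence $G_t$ is $2$-Lipschitz. Lemma 2.3 gives

$$\mathbb E\|G_1\|^2\le d,\qquad \mathbb E\|G_t-b-F_t\|^2\le d\int_0^1\omega^2\le d\eta^2/64.\tag{8}$$

*The time grid.* Define

$$\Phi(u):=\mathbb E\|G_1-G_{1-u}\|^2/d,\qquad u_0:=1,\qquad u_{s+1}:=\Phi(u_s).$$

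Let $T$ be the first index with $u_T\le\eta^2/64$. The function $\kappa:=\max(\Gamma,\omega)$ satisfies $\varepsilon\le\kappa\le1$, and $\kappa(v)\ge\kappa(u)/2$ for $v\in[u/2,u]$. Lemma 2.3(c) therefore yields

$$\Phi(u)\le u(1-c\,\kappa(u)).$$

Each interval $[u/2,u]$ thus contains at most $C/\kappa(u)$ grid points. We sum this bound over dyadic $u\in[\eta^2/64,1]$.

- The ranges $[u_*,1]$ and $[u_*^5,u_*]$ each contribute $\mathcal O(H)$, by the definition of $\Gamma$.
- In the range $u\le\bar u$ we have $\kappa(u)\ge\gamma(1)(\bar u/u)^{1/4}$. This gives a geometric series with sum $\mathcal O(1/\gamma(1))$.
- In the remaining range $\bar u<u<u_*^5$ we have $\kappa=\gamma(1)$. Also $u_*^5/\bar u\le(16\varepsilon/\eta)^2$, because $u_*^2\gamma(1)\le\varepsilon$.

Hence $T+1$ is bounded by (6). Put $c_s:=\sqrt{u_{s-1}-u_s}$. For $s\le T$ we have $c_s^2\ge c\varepsilon\eta^2$, so $T$ and $1/c_s$ are $\mathcal O^*(1)$.

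*The method.* By (8), $c_1^2=1-\Phi(1)\ge\|G_0\|^2/d$. Starting from $w=0$, make a Lanczos move with a unit vector $p_1$ satisfying $G_0=\|G_0\|p_1$. Then make a free move. Add the two directions to $w$ with coefficients $\|G_0\|/\sqrt d$ and $(c_1^2-\|G_0\|^2/d)^{1/2}$. By Lemma 2.2,

$$Aw=G_0+c_1z_1+\mathcal O^*(1)$$

for a standard Gaussian vector $z_1$.

After step $s$, declare $c_sz_s$ to be the increment of $B$ on $[1-u_{s-1},1-u_s]$. Fill in that interval with an independent Brownian bridge. Before step $s\ge2$, the method then knows

$$D_s:=G_{1-u_{s-1}}-G_{1-u_{s-2}}.$$

It makes a Lanczos move with $p_s$ along the component of $D_s$ orthogonal to $P$, choosing $p_s\perp P$ arbitrarily if that component vanishes. It obtains $e_s,z_s$ and adds $c_se_s$ to $w$. After step $T$ we have $\|w\|^2=1-u_T$.

*The error.* The grid is deterministic and the $z_s$ are independent, so $B$ is a Brownian motion. The $D_s$ are martingale increments with

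$$\mathbb E\|D_s\|^2=d\big(\Phi(u_{s-2})-\Phi(u_{s-1})\big)=dc_s^2.$$

By (7), the vectors $p_1$ and $D_s/(c_s\sqrt d)$, $2\le s\le T$, have Gram matrix $I+\mathcal O^*(d^{-1/2})$. Lemma A.1 gives $c_s\sqrt d\,p_s=D_s+\mathcal O^*(1)$. With $t=1-u_T$, Lemma 2.2 now yields

$$Aw-b=(B_t+F_t)+(G_t-b-F_t)-D_{T+1}+\mathcal O^*(1).$$

The first term lies in $K$. The next two have norm at most $\eta\sqrt d/8+\mathcal O^*(1)$ each, by (7), (8), and the bound $\mathbb E\|D_{T+1}\|^2\le du_T$. For small $c_0$ this proves the claim. □

### 2.5 Obtaining a data-dependent lower bound on the number of iterations

Consider any method with $T$ iterations, and suppose $R:=T+1\le d^{c_0}$. We simulate iteration $s$ by two moves. A Lanczos move $(p_s,e_s,z_s)$ is chosen so that the left query lies in $P$. A free move $(e_s',z_s')$ is then chosen so that the right query lies in $W$. One more pair of moves places the unit output vector $w$ in $W$.

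Write $w=\sum_{s\le R}(c_se_s+c_s'e_s')$. By Lemma 2.2,

$$Aw=Y+G+\mathcal O^*(1),\qquad Y:=\sum_s(c_sz_s+c_s'z_s'),\qquad G:=\sqrt d\sum_sc_sp_s.\tag{9}$$

Let $u_s:=\sum_{k>s}(c_k^2+c_k'^2)$, so that $u_0=1$ and $u_R=0$. We will show that this sequence cannot decrease quickly.

The coefficients may depend on the whole run, so we need uniform estimates. Adjoin an independent standard Gaussian vector $z_0$. For $0\le s<R$, a *past vector* $U$ is a combination of $z_0,z_1,z_1',\dots,z_s,z_s'$ whose coefficient vector has norm one. A *future vector* $V$ is such a combination of the remaining noises. For $\theta\in[0,\pi/2]$, define

$$q:=\Pi(U\cos\theta+V\sin\theta),\qquad \bar q:=\mathbb E_\xi\Pi(U\cos\theta+\xi\sin\theta),\qquad q':=q-\bar q,$$

where $\xi$ is standard Gaussian. Define $\theta'\in[0,\theta]$ by

$$\sin^2\theta'=1-\frac{S(\cos^2\theta)}{\Delta}=\frac{1-\gamma(\sin^2\theta)}{1-\varepsilon}\sin^2\theta.\tag{10}$$

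**Lemma 2.4.** *Uniformly over $s,U,V,\theta$ and $\varphi\in[0,\pi/2]$, the following hold up to errors $\mathcal O^*(\sqrt d)$:*

$$\|\bar q\|^2=\Delta\cos^2\theta',\qquad\|q'\|^2=\Delta\sin^2\theta',\qquad\langle\bar q,q'\rangle=0,$$

$$\langle q,U\cos\varphi+V\sin\varphi\rangle=\Delta\cos(\theta-\varphi),\qquad \sqrt d\,\langle q',p_k\rangle=0\quad(k\le s+1).$$

*Proof.* See Section A.3. □

**Lemma 2.5.** *With high probability, if $w$ is an $\varepsilon$-solution, then for every $s<R$,*

$$\sqrt{u_{s+1}}\ge\sqrt{\vartheta u_s}-3\sqrt\varepsilon.\tag{11}$$

*If in addition $0<u_s\le1/4$, then*

$$\sqrt{u_{s+1}}\ge\sqrt{u_s}\,\big(1-16\gamma(u_s)-3\varepsilon/u_s\big).\tag{12}$$

*Proof.* Write $u_s=\sin^2\varphi$ and $u_{s+1}=\sin^2\varphi'$, with angles in $[0,\pi/2]$. Then $Y=U\cos\varphi+V\sin\varphi$ for a past vector $U$ and a future vector $V$. Since $q\in K^\circ$,

$$\langle q,Aw\rangle\le\varepsilon\sqrt d\,\|q\|.$$

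Let $G^s:=\sqrt d\sum_{k\le s+1}c_kp_k$. We have $\|G\|\le\sqrt d$ and $\|G-G^s\|\le\sqrt d\sin\varphi'$. For $\lambda\in[0,1]$,

$$\langle q,G\rangle=\langle\bar q+(1-\lambda)q',G\rangle+\lambda\langle q',G-G^s\rangle+\lambda\langle q',G^s\rangle.$$

Apply Cauchy–Schwarz to the first two terms. Then use (9) and Lemma 2.4, and divide by $\sqrt{\Delta d}$. This gives

$$\sqrt{1-\varepsilon}\cos(\theta-\varphi)\le\sqrt{\cos^2\theta'+(1-\lambda)^2\sin^2\theta'}+\lambda\sin\theta'\sin\varphi'+\varepsilon+\mathcal O^*(d^{-1/4}).$$

If $\varphi'<\theta'$, choose $1-\lambda=\tan\varphi'/\tan\theta'$. The first two terms on the right then sum to $\cos(\theta'-\varphi')$. For small $c_0$ we conclude that, for every $\theta$,

$$\varphi'\ge\theta'\quad\text{or}\quad\cos(\theta'-\varphi')\ge\cos(\theta-\varphi)-3\varepsilon.\tag{13}$$

Taking $\theta=\varphi$ gives $\theta'-\varphi'\le3\sqrt\varepsilon$. Together with (10), this proves (11).

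If $u_s\le1/4$, take $\theta=2\varphi\le\pi/3$. For $x\in[\varphi,\pi/2]$ we have $\cos\varphi-\cos x\ge(x-\varphi)\sin\varphi$. Thus (13) implies

$$\theta'-\varphi'-\varphi\le3\varepsilon/\sqrt{u_s}.$$

By (10),

$$\theta-\theta'\le2(\sin\theta-\sin\theta')\le2\sin\theta\cdot\gamma(4u_s)\le16\sqrt{u_s}\,\gamma(u_s).$$

Adding these two inequalities bounds $\varphi-\varphi'$, and (12) follows. □

*Proof of Theorem 2.1(ii).* Constants here depend on $\vartheta$. Since $H\le2/\varepsilon$, a method with fewer than $cH-1$ iterations has $R\le d^{c_0}$. We may also assume $36\varepsilon/\vartheta\le\vartheta/32$, since otherwise $H$ is bounded and the claim is vacuous for small $c$. Put

$$u_-:=\max(\vartheta u_*/32,\ 36\varepsilon/\vartheta).$$

Then $u_-\le\vartheta/32$ and $u_-\asymp u_*$.

Suppose $w$ is an $\varepsilon$-solution. If $u_s\ge u_-$, then (11) gives $u_{s+1}\ge\vartheta u_s/4$. In particular, the first term that is at most $1/4$ is at least $\vartheta/16$.

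For $u_s\in[u_-,1/4]$ we have $\varepsilon/u_s\le C\gamma(u_s)$. Combining (12) with $u_{s+1}\ge\vartheta u_s/4$ gives $u_{s+1}\ge u_se^{-C\gamma(u_s)}$. Consequently,

$$\int_{u_{s+1}}^{u_s}\frac{du}{u\gamma(u)}\le C.$$

Since $u_R=0$, these steps cover $[u_-,\vartheta/16]$. The endpoints of this interval have ratio at least two and are comparable to $u_*$ and $1$. The integral of $1/(u\gamma(u))$ over it is therefore comparable to $H$. Hence $T+1\ge cH$. □

### 2.6 Obtaining an exact separator

To solve (1) exactly, we need a quantitative form of nonempty interior. For $\Lambda\ge1$, call $K$ *$\Lambda$-solid* if some $x_0$ with $\|x_0\|\le\Lambda\sqrt d$ satisfies

$$\Pr(Z\in t\mathcal C)\ge\exp(-de^{-t^2})\ \text{ for all }t\ge1,\qquad \mathcal C:=\{x:x_0\pm x\in K\}.\tag{14}$$

The set $\mathcal C$ is symmetric and convex, and (14) forces $x_0\in\operatorname{int}K$. Let $\log^*d$ be the number of times the logarithm must be applied to $d$ to obtain a value at most one.

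**Theorem 2.2.** *Suppose $K$ is $\Lambda$-solid and (2) holds. Some first-order method solves (1) with high probability in at most $CH+\log^*d$ iterations. Moreover,*

$$c\log(1/\varepsilon)\le H\le C\varepsilon^{-1/2}.$$

*The constants depend only on $\Lambda$.*

*Proof.* We use Maurey's inequality [17]: for a closed set $E$ and a standard Gaussian vector $Z$,

$$\mathbb E\exp\big(\operatorname{dist}(Z,E)^2/4\big)\le1/\Pr(Z\in E).\tag{15}$$

Let $y$ be the point of $2\mathcal C$ nearest to $Z$. By (14), (15), and Jensen's inequality, $\mathbb E\|Z-y\|^2\le4de^{-4}\le\Delta/4$. Since $2x_0+y\in K$,

$$-2\langle\mathbb E\Pi(Z),x_0\rangle\ge\mathbb E\langle\Pi(Z),y\rangle\ge\Delta/2.$$

Thus $\gamma(1)=\varepsilon+\|\mathbb E\Pi(Z)\|^2/d\ge1/(64\Lambda^2)$. It follows that $u_*\le C\sqrt\varepsilon$ and that $u\gamma(u)\ge\max(\varepsilon,cu^2)$ on $[u_*,1]$. These facts give the two bounds on $H$.

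Split $A=(A_1\ A_2)$, where $A_2$ has $\lceil\varepsilon d/2\rceil$ columns. For $A_1$, the distance to the threshold lies in $[\varepsilon/3,\varepsilon]$. By (4), the profile and $H$ change only by constant factors.

Put $\mu:=\varepsilon/(24\Lambda)$ and $\eta:=\mu\varepsilon/100$. Apply Proposition 2.1 to $A_1$ with $b=\mu x_0$. In $\mathcal O(H)$ iterations we obtain $w_1$ and $v_1$ with

$$A_1w_1+v_1\in K+\mu x_0,\qquad\|v_1\|\le\eta\sqrt d.$$

We now start afresh with the independent matrix $A_2$ and $w_2=0$. While $v_k\ne0$, make a Lanczos move with $p=v_k/\|v_k\|$. Add $\tau_ke$ to $w_2$, where $\tau_k:=\|v_k\|/\beta$. This adds exactly $v_k+\tau_k\zeta_k$ to $A_2w_2$, where $\zeta_k$ is standard Gaussian in $P^\perp$.

Let $h_k:=2^{-k-1}\mu$, and let $x_k$ be the point of $h_k\mathcal C\cap P^\perp$ nearest to $\tau_k\zeta_k$. Set $v_{k+1}:=x_k-\tau_k\zeta_k\in P^\perp$. Then

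$$A_2w_2+v_{k+1}=v_1+x_1+\dots+x_k\in v_1+\tfrac\mu2\mathcal C.$$

Once $v_{k+1}=0$, the vector $A_1w_1+A_2w_2$ lies in $K+\frac\mu2x_0\subseteq\operatorname{int}K$.

It remains to count the moves. Put $\lambda_k:=(h_k/\tau_k)^2$. With high probability, $\beta^2\ge\varepsilon d/4$ throughout, so $\lambda_1\ge128/\varepsilon$. The Gaussian measure of parallel sections of a symmetric convex set is an even log-concave function of the offset. It is therefore largest at the origin, and (14) also holds within $P^\perp$.

By (15), with conditional probability at least $1-1/d$,

$$\|v_{k+1}\|^2\le4\tau_k^2\big(de^{-\lambda_k}+\log d\big).$$

Inductively, $\lambda_k\ge128/\varepsilon$ and

$$\lambda_{k+1}\ge\frac{\varepsilon\lambda_k}{128}\min\Big(e^{\lambda_k},\frac d{\log d}\Big)\ge\min\Big(e^{\lambda_k},\frac d{\log d}\Big).$$

Hence $\lambda_k\ge d/\log d$ by move $k=\log^*d+1$. At that move, (14) gives $v_{k+1}=0$ with high probability. □

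## 3 Ellipsoid separation

### 3.1 Assumptions on the data

We are given $n$ objects $\{c_i+G_is:s\in\Omega_i\}\subset\mathbb R^d$ with fixed labels $y_i=\pm1$. The centers $c_i$ and the matrices $G_i\in\mathbb R^{d\times r_i}$ have independent standard normal entries, where $r_i\le d$. Each *shape* $\Omega_i\subset\mathbb R^{r_i}$ is compact and convex, contains the origin, and has bounded Gaussian width:

$$\mathbb E\max_{s\in\Omega_i}|s^Tx|\le\Lambda\qquad(x\text{ standard Gaussian}).\tag{16}$$

Constants in this section depend only on $\Lambda$.

If $\Omega_i=\{Ds:\|s\|\le1\}$ with $D=\operatorname{diag}(\rho_1\ge\rho_2\ge\dots)\succ0$, the object is an ellipsoid with shape matrix $G_iD$. It is full-dimensional when $r_i=d$. We call it *curved* if $\sum_{k\ge2}\rho_k^2\ge1/\Lambda$, that is, if it is not close to a segment.

We first consider hyperplanes through the origin. Let $A$ be formed by stacking the blocks $y_i(c_i\ G_i)^T$. Strict separation is then (1) with

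$$K=K_1\times\dots\times K_n,\qquad K_i:=\{(t,x):t+s^Tx\ge0\ \text{for all } s\in\Omega_i\}.$$

For ellipsoids, products with $A$ and $A^T$ carry the same information as the products used by FISTA in [12].

**Lemma 3.1.** *Under (2) and (16), we have $n\asymp d$, the cone $K$ is $C$-solid, and $\gamma(1)\le1-c$. Each $K_i$ has Gaussian measure in $[c,1/2]$.*

*Proof.* See Section B.1. □

### 3.2 Obtaining the number of iterations from the shapes

**Theorem 3.1.** *Assume (2) and (16). With high probability, $CH+\log^*d$ iterations suffice to separate the objects exactly, and every first-order method with fewer than $cH-1$ iterations fails. For all shapes,*

$$c\log(1/\varepsilon)\le H\le C\varepsilon^{-1/3}.$$

*Suppose a fraction $p$ of the shapes are curved ellipsoids and the rest are polytopes with at most $\Lambda$ vertices. Then*

$$H\asymp\frac{\log(1+p\,\varepsilon^{-1/3})}{p},\tag{17}$$

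*interpreted as $\varepsilon^{-1/3}$ when $p=0$. In particular, $H\asymp\log(1/\varepsilon)$ when all the shapes are curved ellipsoids.*

*Proof.* The iteration bounds and the lower bound on $H$ follow from Theorems 2.1 and 2.2 and Lemma 3.1. The integrand in (4) is a sum over the blocks, and each block contributes at most $C$. We estimate these contributions, writing $\Pi$ and $J$ for the maps of one block.

*Arbitrary shapes.* In the interior of $K_i$ we have $J=0$. Outside $K_i$ we have $\|J\|_F\ge1$, because $\Pi(z+t\Pi(z))=(1+t)\Pi(z)$ for $t\ge0$. The contribution at $v=1-\cos\theta$ is therefore at least

$$f(\theta):=\Pr(Z\in K_i,\ Z_{\cos\theta}\notin K_i).$$

The function $f$ is nondecreasing on $[0,\pi/2]$ by its Hermite expansion. Splitting a quarter rotation into $k$ equal steps, as in [15], gives $f(\pi/2)\le kf(\pi/(2k))$. Lemma 3.1 gives $f(\pi/2)\ge c$, so each block contributes at least $c\sqrt v$. Thus $u\gamma(u)\ge\max(\varepsilon,cu^{3/2})$ on $[u_*,1]$, and $H\le C\varepsilon^{-1/3}$.

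*Polytopes.* Here $K_i^\circ$ has at most $\Lambda$ generators. Almost everywhere, $J$ is the orthogonal projector onto the span of a subset of them, so $J=J^2$. The subset is determined by the signs of at most $\Lambda2^\Lambda$ linear forms. Each form changes sign between $Z$ and $Z_{1-v}$ with probability $\mathcal O(\sqrt v)$. The contribution is thus at most $C\sqrt v$.

*Curved ellipsoids.* Here $K_i=\{(t,x):\|Dx\|\le t\}$. For $m>0$ and $x\ne0$, put $x':=(I+mD^2)^{-1}x$. Suppose

$$t=(1-m)\|Dx'\|.\tag{18}$$

The KKT conditions then show that the projection of $(t,x)$ onto $K_i$ is $(\|Dx'\|,x')$, with multiplier $m\|Dx'\|$.

By continuity, (18) holds for some $m\in[1,2]$ whenever $-\|Dx\|/(1+2\rho_1^2)\le t\le0$. Condition (16) gives $\rho_1\le2\Lambda$, and $\mathbb E\|Dx\|^2\ge1/\Lambda$. By the Paley–Zygmund inequality, this event has probability at least $c$.

Let $\nu:=Dx'/\|Dx'\|$. The tangent space at the projection is $\{(\nu^TD\xi,\xi):\xi\in\mathbb R^{r_i}\}$. Let $M$ be the symmetric operator on this space with quadratic form $m\,\xi^TD(I-\nu\nu^T)D\xi$. Differentiating the KKT conditions shows that $I-J$ equals $(I+M)^{-1}$ on the tangent space and vanishes on the normal. We have

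$$\|M\|\le2\rho_1^2,\qquad \operatorname{tr}M\ge\frac{\operatorname{tr}D^2-\|D\nu\|^2}{1+\rho_1^2}\ge\frac{\sum_{k\ge2}\rho_k^2}{1+\rho_1^2}.$$

Therefore $\operatorname{tr}(J-J^2)=\operatorname{tr}\big(M(I+M)^{-2}\big)\ge c$ on this event. A curved ellipsoid contributes at least $c$ for every $v$.

Combining these estimates in (4) gives $\gamma(u)\asymp p+\sqrt u$ on $[\varepsilon,1]$. Hence $u_*\asymp\min(\varepsilon/p,\varepsilon^{2/3})$, and

$$H\asymp\int_{u_*}^\infty\frac{du}{u(p+\sqrt u)}=\frac2p\log\Big(1+\frac p{\sqrt{u_*}}\Big).$$

With $a=p\varepsilon^{-1/3}$, we have $p/\sqrt{u_*}\asymp\max(a,a^{3/2})$. This proves (17). □

Any fixed positive fraction of curved ellipsoids thus makes $H$ logarithmic. The formulation in [12] also allows an intercept, which does not help for balanced classes.

**Proposition 3.1.** *If the two classes carry the same list of shapes, the iteration bounds of Theorem 3.1 also hold for affine hyperplanes.*

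*Proof.* See Section B.2. □

### 3.3 Comparison with other cones

If $K$ is a subspace, then $\gamma\equiv\varepsilon$ and $H=1/\varepsilon$. Since $H\le2/\varepsilon$ always, homogeneous linear equations are the hardest case of Theorem 2.1 up to a constant. The semidefinite cone, which has no product structure, lies at the other extreme.

**Corollary 3.1.** *Let $K$ be the cone of positive semidefinite $m\times m$ matrices, so that $N=m(m+1)/2$ and $\Delta=N/2$. Under (2), a positive definite matrix in the range of $A$ can be found with high probability in $\mathcal O(\log(1/\varepsilon))+\log^*d$ iterations. Every first-order method needs at least $c\log(1/\varepsilon)-1$ iterations.*

*Proof.* For each pair of eigenvalues $\lambda_j<0<\lambda_i$ of $Z$, the Jacobian $J$ has an eigenvalue $|\lambda_j|/(\lambda_i+|\lambda_j|)$. By Wigner's semicircle law, a constant fraction of all pairs give a value in $[1/3,2/3]$. Hence (4) gives $\gamma\ge c$, and $H\asymp\log(1/\varepsilon)$.

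Concentration of the operator norm of $Z$ gives (14) with $x_0=C\sqrt m\,I$. Finally, $N\le2d$, so Theorems 2.1 and 2.2 apply. □

## 4 Conclusion

We determined, up to constant factors, how many iterations a first-order method needs to reach accuracy $\varepsilon$ on a randomly embedded classification problem. The answer is the explicit functional (5) of the contraction profile. For solid cones it also gives the cost of an exact separator, up to an additive $\log^*d$. Formula (4) splits the profile into the distance to the threshold, a curvature term, and a term measuring the variation of the Jacobian. The curvature term does not vanish at small scales, which is why ellipsoids can be separated so quickly.

Two questions remain open. First, is the bound $H=\mathcal O(\varepsilon^{-1/2})$ attained by some solid cone, or does the exponent $1/3$ of Theorem 3.1 hold for all of them? Second, can a method that uses a single projection per iteration, as FISTA does, attain $\mathcal O(H)$ on every cone?

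## A Detailed results and proofs of Section 2

### A.1 The contraction profile

*Proof of Lemma 2.1.* The map $\Pi$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$. Hence $0\preceq J\preceq I$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}J=\mathbb E\langle Z,\Pi(Z)\rangle=\Delta$.

Expanding $\Pi$ in Hermite polynomials gives $S(t)=\sum_ks_kt^k$ with $s_k\ge0$, and $S'(t)=\mathbb E\langle J(Z),J(Z_t)\rangle$. Therefore

$$\Delta-S'(t)=\mathbb E\operatorname{tr}(J-J^2)+\tfrac12\mathbb E\|J(Z)-J(Z_t)\|_F^2.$$

Integrating proves (4), and so $\gamma\ge\varepsilon$. With $t=1-u$,

$$d(1-\gamma(u))=\sum_{k\ge1}s_k(1+t+\dots+t^{k-1}).$$

The right side is convex and nonincreasing in $u$. It is at least $s_1=\|\mathbb EJ\|_F^2\ge\Delta^2/N\ge d^2/(4N)$.

The definition of $\gamma$ gives $S(1-u)=\Delta(1-u)+du(\gamma(u)-\varepsilon)$, which proves the first part of (3). The second follows from convexity of $S$. □

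### A.2 Conditioning and orthogonalization

*Proof of Lemma 2.2.* We claim that, given the history, the block of $A$ between $W^\perp$ and $P^\perp$ is a standard Gaussian matrix. This holds initially. Each product reveals one row or column of that block, in orthonormal bases determined by the history. By rotational invariance, the revealed part and the remaining block are independent and standard Gaussian. This proves the claim by induction. It also gives the law of $\beta$ and shows that $\operatorname{proj}_{P^\perp}Ae$ is conditionally standard Gaussian in $P^\perp$.

If $p'$ belonged to $P$ before the move, then $A^Tp'\perp e$, so $\langle p',Ae\rangle=0$. In a Lanczos move, $\langle p,Ae\rangle=\beta$. Define $z$ by adding an independent standard Gaussian vector in $P$ to $\operatorname{proj}_{P^\perp}Ae$. Finally, (7) gives $\beta=\sqrt d+\mathcal O^*(1)$ and $\operatorname{proj}_Pz=\mathcal O^*(1)$. □

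**Lemma A.1.** *Let $X=QR$ be the Gram–Schmidt factorization. If $X^TX=I+E$ with $\|E\|\le1/2$, then $\|X-Q\|_F\le\sqrt2\|E\|_F$.*

*Proof.* We have $R^T-R^{-1}=ER^{-1}$ and $\|R^{-1}\|\le\sqrt2$. Below the diagonal, the left side equals $R^T$. On the diagonal, $|R_{ii}-1/R_{ii}|\ge|R_{ii}-1|$. Thus $\|X-Q\|_F=\|R-I\|_F\le\|ER^{-1}\|_F$. □

### A.3 Uniform estimates

*Proof of Lemma 2.4.* First fix $s$, the angles, and the coefficients of $U$ and $V$. Then $U,V$ are independent standard Gaussian vectors. The maps $\bar q$ and $q'$ are $2$-Lipschitz, and the first three identities hold in expectation. They concentrate by (7).

For the fourth identity, put $X:=U\cos\theta+V\sin\theta$. Then

$$U\cos\varphi+V\sin\varphi=X\cos(\theta-\varphi)+X'\sin(\theta-\varphi),$$

where $X'$ is standard Gaussian and independent of $X$. We have $\langle q,X\rangle=\|q\|^2$. Given $X$, the variable $\langle q,X'\rangle$ is centered normal with variance $\|q\|^2$.

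For the last identity, condition on the history up to the choice of $p_{s+1}$. This fixes $U$ and $p_k$, while $V$ remains standard Gaussian. The variable $\langle q',p_k\rangle$ is then a centered $1$-Lipschitz function of $V$.

Each estimate therefore holds with error $Cd^{1/2+2c_0}$, except with probability $C\exp(-cd^{4c_0})$.

With high probability, the matrix of all the noise vectors has norm $\mathcal O(\sqrt N)$. On that event, the quantities above and their stated values are $\mathcal O(N)$-Lipschitz in the coefficients and angles. A net of mesh $1/N$ for these parameters has $\exp(\mathcal O(R\log N))\le\exp(\mathcal O(d^{2c_0}))$ points. A union bound completes the proof. □

## B Details of Section 3

### B.1 Regularity of the product cone

*Proof of Lemma 3.1.* Let $h(x):=\max_{s\in\Omega_i}|s^Tx|$. By (16), every $s\in\Omega_i$ has norm at most $2\Lambda$, so $h$ is $2\Lambda$-Lipschitz. We have

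$$\{t\ge h(x)\}\subseteq K_i\subseteq\{t\ge0\}.$$

Thus $K_i$ has Gaussian measure in $[c,1/2]$ and contributes between $1/2$ and $C$ to $\Delta$. It follows that $cd\le n\le2d$.

The first coordinate of the projection onto $K_i^\circ$ vanishes on $K_i$ and is at most $\min(t,0)$ everywhere. Its variance is therefore at least $c$. Summing over the blocks gives $1-\gamma(1)\ge c$.

Choose $L=L(\Lambda)$ so that $\Pr(|t|+h(x)>La)\le e^{-4a^2}$ for $a\ge1$. Let every block of $x_0$ be $(L,0)$. Then $\|x_0\|\le L\sqrt{2d}$, and

$$\Pr(Z\in a\mathcal C)\ge(1-e^{-4a^2})^{2d}\ge\exp(-de^{-a^2}).\qquad\square$$

### B.2 Affine hyperplanes

*Proof of Proposition 3.1.* Only the lower bound needs proof. Let $\hat y$ have blocks $(y_i,0)$. The normal of an affine separator satisfies $Aw\in\tilde K:=\operatorname{cl}(K+\mathbb R\hat y)$. Let $\tilde\Pi$ be the projection onto $\tilde K^\circ=K^\circ\cap\hat y^\perp$.

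Split $\Pi(Z)=\Pi_++\Pi_-$ by class, and put $L_\pm:=\mp\langle\Pi_\pm,\hat y\rangle\ge0$. These variables are $\sqrt n$-Lipschitz and have the same mean, which is at least $cn$. With probability at least $1-n^{-2}$, their relative difference is $\mathcal O(\sqrt{\log n/n})$.

Scale down the part with the larger value of $L_\pm$ until the two agree. This produces $x\in\tilde K^\circ$ with $\mathbb E\|x-\Pi(Z)\|^2\le C\log n$. Since $\tilde K^\circ\subseteq K^\circ$ and $Z-\Pi(Z)$ is orthogonal to both $\Pi_\pm$,

$$\|\tilde\Pi(Z)-\Pi(Z)\|^2\le\|Z-x\|^2-\|Z-\Pi(Z)\|^2=\|x-\Pi(Z)\|^2.$$

Replacing $K$ by $\tilde K$ therefore changes $S$ uniformly by $\mathcal O(\sqrt{d\log d})$. It changes $\varepsilon$, and $\gamma(u)$ for $u\ge\varepsilon/2$, by $o(\varepsilon)$. Hence $H$ and $1-\gamma(1)$ change only by constant factors. Theorem 2.1(ii) applies to $\tilde K$ when $\varepsilon\le1/4$, and otherwise the bound is vacuous for small $c$. □
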